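# A Short Proof of Long-Run Coverage for Online Conformal Prediction with Private Binary Inquiries

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof that the locally private online conformal predictor of Zhang, Gu, Feng, Xie and Li (2025) attains its target long-run coverage. The argument consists of one elementary logarithmic inequality, a telescoping sum and a second-moment estimate. It needs no bound on the thresholds and cites no regret or wealth guarantee for coin betting. Convergence holds almost surely, at every confidence level and response rate, for adaptively chosen scores with bounded means. A finite-sample bound follows in a few more lines. We also make explicit the convention on ties used in the original proof and show that it cannot be dropped.

## 1 Introduction

Prediction sets for streaming data must remain reliable while the data distribution changes. Online conformal prediction [Gibbs and Candès, 2021] addresses this by adjusting a threshold according to whether each outcome was covered. Podkopaev et al. [2024] removed the learning rate from this scheme by using the Krichevsky–Trofimov (KT) betting strategy of Orabona and Pál [2016]. Zhang et al. [2025] then made the method locally private by passing each coverage bit through randomized response. Their main result, Theorem 3.5, says that the coverage frequency still converges to the nominal level.

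The proof of that theorem analyzes excursions of the threshold above and below the range of the scores, and bounds its increments, in order to show that it is uniformly bounded. It then obtains a contradiction from the KT wealth guarantee and passes to expectations. The uniform bound is in fact false under randomization (Example 5.1), so it has to be replaced.

The shortest earlier argument we know concerns exact feedback. Liu, Dobriban and Orabona [2026] bound the bettor's gain by the sum of the scores, which avoids any study of the thresholds. We borrow this observation and apply it in expectation, as is natural when betting on noisy coins [Jun and Orabona, 2019]. Their argument still imports the KT wealth guarantee. Its standard proof for coins other than $\pm1$ is an induction on a Gamma-function potential, followed by an estimate of that potential [Orabona and Pál, 2016]. Wang et al. [2026] study corrupted coverage bits, but for gradient-descent updates.

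An elementary route to wealth bounds appears in game-theoretic probability. Kumon and Takemura [2005] combine a quadratic identity for running means with the inequality $\log(1+x)\ge x-x^2$. Their proof requires the betting fraction to be damped by a factor of at most $1/2$, so it does not cover the KT update. Our observation is that the privatized feedback takes its values in an interval of length one. On such an interval a sharper logarithmic inequality holds, and their telescoping argument works without damping.

Our contributions are the following.

- We give a **complete elementary proof** of long-run coverage. Two displayed computations, (6) and (7), replace the KT theory. The analysis of the thresholds and the argument by contradiction are no longer needed.
- The proof works under **weaker assumptions**: any $\alpha\in(0,1)$ is allowed, and only the means of the scores need be bounded.
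- We obtain a **non-asymptotic bound** of order $r^{-1}\sqrt{\log T/T}$, where $r$ is the response rate. Zhang et al. [2025, Section 6] left such bounds for future work.

## 2 Preliminaries

### 2.1 Randomized response

A user holding a bit $I$ draws independent coins $u\sim\mathrm{Bernoulli}(r)$ and $v\sim\mathrm{Bernoulli}(1/2)$, and reports
$$L=uI+(1-u)v .$$
The report has mean $rI+(1-r)/2$. For $r<1$, changing $I$ changes the probability of either report by a factor of at most $(1+r)/(1-r)$. The mechanism is therefore $\epsilon$-locally differentially private with $\epsilon=\log\frac{1+r}{1-r}$. It goes back to Warner [1965], and Liu et al. [2023] used it for online quantile estimation.

### 2.2 Problem formulation

At time $t$, an arbitrary model predicts $\hat Y_t$ for the outcome $Y_t$. The server announces $\hat C_t=[\hat Y_t-q_t,\hat Y_t+q_t]$, which is empty if $q_t<0$. With the non-conformity score $S_t=|Y_t-\hat Y_t|$, the outcome is covered exactly when $S_t\le q_t$. For a miscoverage level $\alpha$, the goal is
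$$\lim_{T\to\infty}\left|\frac1T\sum_{t=1}^T\mathbb I\{Y_t\in\hat C_t\}-(1-\alpha)\right|=0. \tag{1}$$

Let $I_t$ be the truthful answer to the server's inquiry. We treat both the *closed inquiry* $I_t=\mathbb I\{S_t\le q_t\}$ and the *strict inquiry* $I_t=\mathbb I\{S_t<q_t\}$. Zhang et al. [2025] describe the first in their text and use the second in their pseudocode. Their proof identifies the truthful answer with the coverage indicator (their Appendix C.5, Step 1).

Let $\mathcal F_t$ be generated by $S_1,\dots,S_t$ and the coins of the first $t-1$ users. The coins $(u_t,v_t)$ are fresh, meaning independent of $\mathcal F_t$. The scores may depend in any way on earlier scores, coins and reports.

## 3 Algorithm and main results

Fix $\alpha\in(0,1)$ and $r\in(0,1]$, and put
$$c=r(1-\alpha)+(1-r)/2\in(0,1).$$

**Algorithm 1** (Zhang et al. [2025], Algorithm 2). Start from $W_0=1$ and $\lambda_1=0$. For $t=1,2,\dots$:

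1. Announce $\hat C_t$ with threshold $q_t=\lambda_tW_{t-1}$.
2. Receive $L_t=u_tI_t+(1-u_t)v_t$ and set $g_t=L_t-c$.
3. Set $W_t=W_{t-1}-g_tq_t$ and $\lambda_{t+1}=\frac{t}{t+1}\lambda_t-\frac1{t+1}g_t$.

The choice of $c$ gives
$$\mathbb E[g_t\mid\mathcal F_t]=r\bigl(I_t-(1-\alpha)\bigr). \tag{2}$$
We write
$$G_T=\sum_{t=1}^Tg_t,\qquad \Delta_T=\frac1T\sum_{t=1}^TI_t-(1-\alpha).$$

**Theorem 3.1.** *Suppose that $S_t\ge0$ and $\mathbb E S_t\le D<\infty$ for all $t$. Under either inquiry, Algorithm 1 satisfies $\Delta_T\to0$ almost surely and in mean square. In particular, if the truthful answer is the coverage indicator, then (1) holds almost surely.*

*Proof outline.* On every sample path,
$$\frac{G_T^2}{T+1}\le 2\log W_T+\log(T+1), \tag{3}$$
while the expected wealth satisfies
$$\mathbb E W_T\le1+DT. \tag{4}$$
Thus $\mathbb EG_T^2=O(T\log T)$. By (2), $G_T$ differs from $rT\Delta_T$ by a sum of bounded uncorrelated terms of mean zero. Appendix A.1 gives the full proof, including (3) and (4). $\square$

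Theorem 3.5 of Zhang et al. [2025], with their identification of the answer and the coverage indicator, is the case $\alpha<1/2$ and $S_t\in[0,D]$. For $r=1$ and a fixed sequence of scores, the conclusion is deterministic. The next statement describes exactly what happens without that identification.

**Corollary 3.2.** *Under the assumptions of Theorem 3.1, use the strict inquiry and let $N_T=\#\{t\le T:S_t=q_t\}$. Almost surely,*
$$\frac1T\sum_{t=1}^T\mathbb I\{Y_t\in\hat C_t\}=1-\alpha+\frac{N_T}{T}+o(1).$$
*Hence the lower limit of the coverage frequency is at least $1-\alpha$, and (1) holds if and only if $N_T/T\to0$.*

*Proof.* The coverage indicator equals $I_t+\mathbb I\{S_t=q_t\}$. Apply Theorem 3.1. $\square$

Each $q_t$ takes finitely many values, so ties have probability zero whenever each score has an atomless distribution.

Inequalities (3) and (4) also control the error at a finite horizon.

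**Theorem 3.3.** *Under the assumptions of Theorem 3.1, for every $T\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$|\Delta_T|\le\frac4r\sqrt{\frac1T\log\frac{4(1+DT)\sqrt{T+1}}{\delta}}. \tag{5}$$

*Proof outline.* Apply Markov's inequality to the wealth and Azuma's inequality to the privacy noise. The details are in Appendix A.2. $\square$

Privacy enters (5) only through the factor $1/r=\coth(\epsilon/2)$.

## 4 Extension to classification tasks

Suppose that the model returns class probabilities $\hat p_{y,t}$ and the server announces $\{y:1-\hat p_{y,t}\le q_t\}$. The score $S_t=1-\hat p_{Y_t,t}$ lies in $[0,1]$, and coverage is again the event $S_t\le q_t$. All three results therefore hold with $D=1$ for the classification procedure of Zhang et al. [2025, Algorithm 3].

## 5 Examples

These examples explain the form of the proof and of the statement. The proofs do not use them.

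**Example 5.1 (The thresholds have no deterministic bound).** Let $r<1$. Whatever the scores, the event $L_1=\dots=L_T=0$ has probability at least $((1-r)/2)^T>0$. On this event $g_1=\dots=g_T=-c$, and $\lambda_t=c(t-1)/t\ge c/2$ for $2\le t\le T+1$. Hence
$$q_{T+1}\ge\frac c2\left(1+\frac{c^2}2\right)^{T-1}.$$
The bound $|q_t|\le3D+1$ in Step 2 of the original proof therefore fails with positive probability.

**Example 5.2 (Ties matter for the strict inquiry).** Take $r=1$, $\alpha=1/3$ and $S_t\equiv0$. Under the strict inquiry, $G_t$ cycles through $0,-2/3,-1/3$. Thus $q_t\ge0$ for all $t$, and the coverage frequency is $1$ instead of $2/3$.

For arbitrary $r$ and $\alpha$, take $D>0$ and the adaptive scores $S_t=\min\{\max\{q_t,0\},D\}$. A tie occurs exactly when $0\le q_t\le D$, and $I_t=1$ exactly when $q_t>D$. By (2),
$$0<\mathbb EW_T\le1+rD\Bigl((1-\alpha)\,\mathbb EN_T-\alpha\sum_{t=1}^T\mathbb EI_t\Bigr).$$
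Dividing by $T$ and applying Theorem 3.1 gives $\liminf_T\mathbb EN_T/T\ge\alpha$, so the expected coverage frequency tends to $1$. To obtain (1), one must therefore use the closed inquiry or have ties of density zero.

## 6 Conclusion and Limitations

Long-run coverage under private binary inquiries follows from two facts. Unbalanced feedback makes the wealth exponentially large, and the expected wealth grows at most linearly. Both can be checked directly from the update rule.

Our proof of the first fact uses the length of the feedback interval, and does not recover the KT guarantee for arbitrary coins in $[-1,1]$. As in the original theorem, the response rate is constant over time. We have not optimized the constants in (5).

## Appendix

## A Proof

### A.1 Proof of Theorem 3.1

The variables $g_t$, $q_t$ and $W_t$ are functions of finitely many reported bits, so no question of integrability arises.

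**Step 1.** We prove (3). The interval $J=[-c,1-c]\subset(-1,1)$ has length one and contains $0$ and every $g_t$. For $x,g\in J$ we therefore have $1+xg\ge1-g(g-x)>0$. Hence, for $m,g\in J$,
$$\log(1+mg)-mg+\frac{m^2}2=\int_0^m x\,\frac{1-g(g-x)}{1+xg}\,dx\ \ge\ 0. \tag{6}$$
The equality is checked by differentiating in $m$. The inequality holds because the integrand has the sign of $x$.

Put $m_t=-\lambda_t=G_{t-1}/t$. This is the average of $0,g_1,\dots,g_{t-1}$, so it lies in $J$. The updates read
$$W_t=W_{t-1}(1+m_tg_t)>0,\qquad m_{t+1}=m_t+\frac{g_t-m_t}{t+1}.$$
Expanding the square and applying (6) gives
$$(t+1)m_{t+1}^2-tm_t^2=2m_tg_t-m_t^2+\frac{(g_t-m_t)^2}{t+1}\le2\log\frac{W_t}{W_{t-1}}+\frac1{t+1}. \tag{7}$$
Summing over $t\le T$ proves (3), since $m_1=0$, $W_0=1$ and $\sum_{t\le T}\frac1{t+1}\le\log(T+1)$.

**Step 2.** We prove (4). Since $q_t$ is $\mathcal F_t$-measurable, (2) gives
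$$\mathbb E[W_t-W_{t-1}\mid\mathcal F_t]=r(1-\alpha-I_t)\,q_t\le S_t .$$
Indeed, if $I_t=1$, then $q_t\ge S_t\ge0$ and the middle expression is nonpositive. If $I_t=0$, then $q_t\le S_t$ and it is at most $r(1-\alpha)S_t$. Taking expectations and summing proves (4). By (3) and Jensen's inequality,
$$\mathbb EG_T^2\le(T+1)\bigl(2\log(1+DT)+\log(T+1)\bigr).$$

**Step 3.** By (2),
$$M_T:=G_T-rT\Delta_T=\sum_{t=1}^T\bigl(g_t-\mathbb E[g_t\mid\mathcal F_t]\bigr).$$
Each $g_t$ is $\mathcal F_{t+1}$-measurable, so the summands are martingale differences. They are uncorrelated and bounded by $1$ in absolute value. Thus $\mathbb EM_T^2\le T$, and
$$\mathbb E\Delta_T^2\le\frac{2\,\mathbb EG_T^2+2T}{r^2T^2}=O\!\left(\frac{\log T}{T}\right).$$

We finish with the classical passage through perfect squares. The last bound gives $\mathbb E\sum_k\Delta_{k^2}^2<\infty$, so $\Delta_{k^2}\to0$ almost surely. For $k^2\le T<(k+1)^2$, the sums $T\Delta_T$ and $k^2\Delta_{k^2}$ differ by at most $2k$. Therefore $|\Delta_T|\le|\Delta_{k^2}|+2/k\to0$ almost surely. $\square$

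### A.2 Proof of Theorem 3.3

Let $\Lambda$ be the logarithm in (5). By (4) and Markov's inequality, $W_T\le2(1+DT)/\delta$ with probability at least $1-\delta/2$. On that event, (3) gives $G_T^2\le2(T+1)\Lambda\le4T\Lambda$.

Azuma's inequality [Azuma, 1967] states that a sum of $T$ martingale differences, each bounded by $1$ in absolute value, exceeds $x>0$ in absolute value with probability at most $2e^{-x^2/(2T)}$. Hence $|M_T|\le\sqrt{2T\log(4/\delta)}\le2\sqrt{T\Lambda}$ with probability at least $1-\delta/2$.

On the intersection of the two events, $rT|\Delta_T|\le|G_T|+|M_T|\le4\sqrt{T\Lambda}$, which is (5). $\square$
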